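\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dX}{\mathcal{X}}
\newcommand{\dY}{\mathcal{Y}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\stg}[1]{^{(#1)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Convergence Proof for Bayesian Optimization\\ of Cascade Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cascade process, each stage acts on the result of the preceding one, and its parameters may be chosen after that result has been seen.
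Kusakawa et al.\ proposed an acquisition function for this setting based on credible intervals, and bounded the number of evaluations it needs to reach a given accuracy.
We give a short, self-contained proof of their theorem, with the same algorithm, assumptions and constants, including its version for vector-valued stages.
The proof measures uncertainty along the true path of the process instead of the predicted one.
One pass through the cascade then approximately maximizes a single function, and the usual analysis of uncertainty sampling applies.
The argument also yields a smaller constant and shows that the credible intervals shrink uniformly over all inputs.
\end{abstract}

\section{Introduction}

Many manufacturing and simulation tasks are \emph{cascades}: a sequence of expensive black-box stages, each with its own parameters, of which only the last output is to be maximized.
\citet{kusakawa} studied Bayesian optimization (BO) of such processes, with a Gaussian process (GP) model for every stage.
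They propagate the GP predictions through the stages to obtain a credible interval (CI) for the final output.
From this CI they build an acquisition function (AF) that is maximized anew after every intermediate observation.
Their main theorem (Theorem~4.2, and Theorem~C.10 for vector outputs) bounds the number of iterations after which the estimated solution is $\xi$-accurate.\footnote{Numbers of results in \citet{kusakawa} refer to the arXiv version with Appendices A--G.}

The theorem is not immediate because the AF evaluates uncertainty at \emph{predicted} intermediate outputs, whereas the data arrive at the \emph{true} ones.
Moreover, each observation restarts the prediction and thereby moves all later predicted outputs.
The original proof controls this effect by comparing the predicted paths before and after a restart.
This takes three successive lemmas on nested sums over stages and coordinates (Lemmas~C.11--C.13).

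In this study, we show that the comparison of two predicted paths is unnecessary.
Let $S_t$ be the quantity obtained from the formula for the CI width by putting the true intermediate outputs in place of the predicted ones.
The algorithm cannot compute $S_t$, but the analysis benefits from it, because the true path moves neither when an output is revealed nor when the model is updated.
Hence $S_t$ splits exactly into the current stage and the remaining stages, and it is nonincreasing in $t$.
The induction that establishes the validity of the CI also shows that $S_t$ and the CI width bound each other up to a constant.
It follows that the inputs selected in one pass maximize $S_t$ up to an explicit factor, and averaging over the passes finishes the proof.
No result of \citet{kusakawa} is used without proof.

\paragraph{Related Studies}
BO for cascades was introduced by \citet{nguyen}, and \citet{astudillo} treated general function networks.
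Regret bounds for optimistic algorithms on such networks were obtained by \citet{sussex}, \citet{xu} and \citet{li}; the last work notably removes the Lipschitz assumption on the posterior standard deviation.
However, these algorithms fix all controllable inputs before a pass begins, so their guarantees do not cover the stagewise AF considered here.
We know of no proof for this AF other than the original one.

Several ingredients of our proof are due to others.
The validity of the CI and the comparison of the AF with the CI width are Theorem~C.7 and Lemma~C.14 of \citet{kusakawa}, and we repeat their short arguments.
An upper bound on the width by the uncertainty along the true path occurs in their analysis of a different, nonadaptive AF (Theorem~C.9), and estimates of this type are common in model-based reinforcement learning \citep{curi}.
Uncertainty accumulated along true trajectories is also the exploration objective of \citet{sukhija}.
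\citet{kanagawa19} analyzed adaptive AFs for quadrature by viewing them as approximate uncertainty sampling, and our averaging step is the standard one for maximum variance reduction \citep{vakili}.
What we add is the reverse comparison between $S_t$ and the width.
It allows the whole stagewise argument to be carried out on $S_t$, where an identity replaces Lemmas~C.11--C.13.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Cascade Process Optimization}
We work directly in the noiseless vector-output setting of \citet{kusakawa}.
There are $N\ge2$ stages.\footnote{Their theorem must be read with $N\ge2$. For $N=1$, the constant $L_\sigma$ below is unconstrained, so $C_4$ could be made arbitrarily small.}
Stage $n\in[N]:=\{1,\dots,N\}$ is an unknown map
\[
\bff\stg{n}:\dY\stg{n-1}\times\dX\stg{n}\to\dY\stg{n},\qquad
\dX\stg{n}\subset\R^{D\stg{n}},\quad \dY\stg{n}\subset\R^{M\stg{n}},
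\]
where $\dY\stg{0}=\{0\}$ and $M\stg{0}=M\stg{N}=1$.
We write $F(\bx\stg{n:N}|\by)$ for the final output when stage $n$ receives $\by\in\dY\stg{n-1}$ and the remaining inputs are $\bx\stg{n:N}=(\bx\stg{n},\dots,\bx\stg{N})$.
For $n=1$, we omit $\by=0$ from this and all similar notation.
Let $\bx_*$ maximize $F$ over $\dX=\dX\stg{1}\times\dots\times\dX\stg{N}$.

An iteration evaluates one stage, and a \emph{pass} consists of $N$ iterations.
The pass starting at time $t\in\{0,N,2N,\dots\}$ sets $\by\stg{0}_t=0$ and, for $n=1,\dots,N$, selects $\bx\stg{n}_{t+n}$ and observes
$\by\stg{n}_{t+n}=\bff\stg{n}(\by\stg{n-1}_{t+n-1},\bx\stg{n}_{t+n})$.

\subsection{GP Models}
Each coordinate $f\stg{n}_m$ has a zero-mean GP model with kernel $k\stg{n}$ and a formal noise variance $\sigma^2>0$.
Suppose that after $t$ iterations the data of stage $n$, including any initial data, lie at $\bv_1,\dots,\bv_p\in\dY\stg{n-1}\times\dX\stg{n}$.
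With $\bm G=[k\stg{n}(\bv_i,\bv_j)]_{i,j}$ and $\bm k=[k\stg{n}(\bv,\bv_i)]_i$, the posterior mean and variance at $\bv$ are
\[
\mu\stg{n}_{m,t}(\bv)=\bm k^\top(\bm G+\sigma^2\bm I)^{-1}[f\stg{n}_m(\bv_i)]_i,\qquad
\sigma\stg{n}_t(\bv)^2=k\stg{n}(\bv,\bv)-\bm k^\top(\bm G+\sigma^2\bm I)^{-1}\bm k .
\]
The variance does not depend on $m$. We collect the means in a vector $\bmu\stg{n}_t$.
The maximum information gain $\gamma_p$ is the supremum of $\frac12\log\det(\bm I+\sigma^{-2}\bm G)$ over all stages and all choices of $p$ points, with repetitions allowed as usual.
It is nondecreasing in $p$.

\paragraph{Regularity Assumptions}
For every $n$, the domain $\dY\stg{n-1}\times\dX\stg{n}$ is compact and $k\stg{n}(\bv,\bv)\le1$ on it.
Each $f\stg{n}_m$ has norm at most $B$ in the reproducing kernel Hilbert space of $k\stg{n}$, and $\beta=B^2$.
For $t\ge1$, the mean $\bmu\stg{n}_t$ takes values in $\dY\stg{n}$, so that a prediction can be passed to the next stage.

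We use three standard facts \citep{srinivas,kanagawa18}, whose proofs are recalled in Appendix~\ref{app:gp}.
\begin{description}
\item[(G1)] $\|\bff\stg{n}(\bv)-\bmu\stg{n}_t(\bv)\|_\infty\le B\sigma\stg{n}_t(\bv)$.
\item[(G2)] $\sigma\stg{n}_t(\bv)$ is nonincreasing in $t$.
\item[(G3)] If, for each $i\in[K]$, the data of stage $n$ at time $t_i$ include $\bv_1,\dots,\bv_{i-1}$ (with multiplicity), then
\[
\frac1K\sum_{i=1}^K\sigma\stg{n}_{t_i}(\bv_i)\le\varepsilon_K:=\sqrt{\frac{2\gamma_K}{K\log(1+\sigma^{-2})}} .
\]
\end{description}

\section{CI-based Acquisition Function}
\label{sec:af}
This section recalls the remaining assumptions and the method of \citet{kusakawa}.

\paragraph{Lipschitz Continuity Assumptions}
There are constants $L_f,L_\sigma>0$ such that, for $n\ge2$ and with respect to $\|\cdot\|_1$,
\begin{description}
\item[(L1)] every $f\stg{n}_m$ is $L_f$-Lipschitz;
\item[(L2)] every $\sigma\stg{n}_t$ with $t\ge1$ is $L_\sigma$-Lipschitz.
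\end{description}

Put $\ell_j=L_fM\stg{j}$.
Given $t$, $\by\in\dY\stg{n-1}$ and $\bx\stg{n:N}$, start from $\tilde\bmu\stg{n-1}=\by$ and $\tilde\sigma\stg{n-1}=0$, and for $j=n,\dots,N$ set
\begin{equation}
\tilde\bmu\stg{j}=\bmu\stg{j}_t(\tilde\bmu\stg{j-1},\bx\stg{j}),\qquad
\tilde\sigma\stg{j}=\sigma\stg{j}_t(\tilde\bmu\stg{j-1},\bx\stg{j})+\ell_{j-1}\tilde\sigma\stg{j-1}.
\label{eq:pred}
\end{equation}
(The original recursion has a sum over the $M\stg{j-1}$ coordinates, whose terms are all equal.)
Denote the values at $j=N$ by $\tilde\mu_t(\bx\stg{n:N}|\by)$ and $\tilde\sigma_t(\bx\stg{n:N}|\by)$.
The endpoints of the CI are $\UCB_t=\tilde\mu_t+B\tilde\sigma_t$ and $\LCB_t=\tilde\mu_t-B\tilde\sigma_t$.
With $Q_t=\max_{\bx\in\dX}\LCB_t(\bx)$ and $\eta_t=(1+\log t)^{-1}$, the AF $c\stg{n}_t$ is defined by
\begin{align*}
a\stg{n}_t(\bx\stg{n}|\by)&=\max_{\bx\stg{n+1:N}}\UCB_t(\bx\stg{n:N}|\by)
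-\max\Bigl\{\max_{\bm u\stg{n:N}}\LCB_t(\bm u\stg{n:N}|\by),\;Q_{t+n-1}\Bigr\},\\
b\stg{n}_t(\bx\stg{n}|\by)&=\max_{\bx\stg{n+1:N}}\tilde\sigma_t(\bx\stg{n:N}|\by),\\
c\stg{n}_t(\bx\stg{n}|\by)&=\max\bigl\{a\stg{n}_t(\bx\stg{n}|\by),\;\eta_t\,b\stg{n}_t(\bx\stg{n}|\by)\bigr\},
\end{align*}
where maximization over $\bx\stg{n+1:N}$ is omitted for $n=N$.
The pass starting at time $t$ selects
\begin{equation}
\bx\stg{n}_{t+n}\in\argmax_{\bx\stg{n}\in\dX\stg{n}}c\stg{n}_t(\bx\stg{n}|\by\stg{n-1}_{t+n-1}).
\label{eq:rule}
\end{equation}
Using the posteriors of time $t+n-1$ gives the same rule, since stages $n,\dots,N$ receive no data between times $t$ and $t+n-1$.
As in the original work, the maxima defining the method are taken to be attained.
Because $\eta_0$ is undefined, we allow the first pass to be arbitrary.

\section{Theoretical Results}
\label{sec:results}
The estimated solution $\hat\bx_T$ is the $\bx$-component of a maximizer of $\LCB_t(\bx)$ over $\bx\in\dX$ and $1\le t\le T$.
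We first state a bound on the width of every CI. Define
\[
A=\max\{1,2B\},\qquad \rho=1+\frac{BL_\sigma}{L_f},\qquad
w_n=\prod_{j=n}^{N-1}\ell_j,\qquad W=\sum_{n=1}^Nw_n,\qquad C=A^N\rho^{N^2-1}W,
\]
where $w_N=1$.

\begin{theorem}
\label{thm:width}
Suppose that the assumptions of Sections~\ref{sec:prelim} and~\ref{sec:af} hold and that the inputs are selected by~\eqref{eq:rule}.
Let $t\ge1$ and $K=\max\{1,\lfloor t/N\rfloor\}$.
Then, for every $\bx\in\dX$,
\[
|F(\bx)-\tilde\mu_t(\bx)|\le B\tilde\sigma_t(\bx)\le BC\eta_t^{-N}\varepsilon_K .
\]
\end{theorem}

The main theorem of \citet{kusakawa} follows by applying the width bound at $\bx_*$.
To state it, let $M_{\rm sum}=\sum_{n=1}^NM\stg{n}$ and $M_{\rm prod}=\prod_{n=1}^NM\stg{n}$, and recall their constants
\begin{gather*}
C_0=L_\sigma\beta^{1/2}+L_f+1,\qquad C_1=\max\{1,L_f,L_f^{-1}\},\qquad
C_2=4NM_{\rm prod}^2M_{\rm sum}C_0^{2N-3}C_1^N,\\
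C_3=NC_2^N,\qquad C_4=(2\beta^{1/2}+2)^NC_3^N .
\end{gather*}

\begin{theorem}[{\citealt[Theorems~4.2 and~C.10]{kusakawa}}]
\label{thm:main}
Under the conditions of Theorem~\ref{thm:width}, let $\xi>0$, and let $T$ be any positive multiple of $N$ such that
\begin{equation}
\frac{8\beta C_4^2M_{\rm sum}^2N}{\log(1+\sigma^{-2})}\,\gamma_T\,\eta_T^{-2N-2}\,T^{-1}<\xi^2 .
\label{eq:T}
\end{equation}
Then $F(\bx_*)-F(\hat\bx_T)<\xi$.
\end{theorem}

For scalar outputs, $M_{\rm sum}=N$ and $M_{\rm prod}=1$, which gives the constants of their Theorem~4.2.
Both theorems are proved in Appendix~\ref{app:proofs}.

Theorem~\ref{thm:width} gives somewhat more than Theorem~\ref{thm:main} requires.
For fixed $B,L_f,L_\sigma$ and bounded output dimensions, $\log C=O(N^2)$, whereas $\log C_4=\Theta(N^3)$.
The factor $\eta_T^{-2N-2}$ in~\eqref{eq:T} can be replaced by $\eta_T^{-2N}$.
Finally, the bound holds at every time, so it suffices to report a maximizer of the current $\LCB_t$, without searching over past models.

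\section*{Conclusion}
We showed that a pass of the CI-based method is approximate uncertainty sampling for the uncertainty accumulated along the true path.
This reduces the convergence theorem of \citet{kusakawa} to two short inductions over the stages and one average over the passes.
Their modified AFs for noisy observations are the subject of separate theorems, which we have not treated.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proofs of Theorems}
\label{app:proofs}
We run the recursion~\eqref{eq:pred} along the true path.
Start from $\bz\stg{n-1}=\by$ and $s\stg{n-1}=0$, and for $j=n,\dots,N$ set
\[
\bz\stg{j}=\bff\stg{j}(\bz\stg{j-1},\bx\stg{j}),\qquad
s\stg{j}=\sigma\stg{j}_t(\bz\stg{j-1},\bx\stg{j})+\ell_{j-1}s\stg{j-1}.
\]
The final value is
\begin{equation}
S_t(\bx\stg{n:N}|\by):=s\stg{N}=\sum_{j=n}^Nw_j\,\sigma\stg{j}_t(\bz\stg{j-1},\bx\stg{j}).
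\label{eq:S}
\end{equation}
Separating the first term gives
\begin{equation}
S_t(\bx\stg{n:N}|\by)=w_n\sigma\stg{n}_t(\by,\bx\stg{n})
+S_t\bigl(\bx\stg{n+1:N}\,\big|\,\bff\stg{n}(\by,\bx\stg{n})\bigr),
\label{eq:split}
\end{equation}
where the last term is zero for $n=N$.
We need two lemmas, both under the conditions of Theorem~\ref{thm:width}.

\begin{lemma}
\label{lem:compare}
For $t\ge1$ and $n\in[N]$, at every argument $(\bx\stg{n:N}|\by)$,
\[
|F-\tilde\mu_t|\le B\tilde\sigma_t,\qquad
\tilde\sigma_t\le\rho^{N-n}S_t,\qquad S_t\le\rho^{N-n}\tilde\sigma_t .
\]
\end{lemma}
\begin{proof}
We show by induction on $j=n,\dots,N$ that, with $r=\rho^{j-n}$,
\[
\|\bz\stg{j}-\tilde\bmu\stg{j}\|_\infty\le B\tilde\sigma\stg{j},\qquad
\tilde\sigma\stg{j}\le rs\stg{j},\qquad s\stg{j}\le r\tilde\sigma\stg{j}.
\]
For $j=n$, this follows from (G1) and $s\stg{n}=\tilde\sigma\stg{n}$.
Suppose that it holds for some $j<N$, so that $\|\bz\stg{j}-\tilde\bmu\stg{j}\|_1\le BM\stg{j}\tilde\sigma\stg{j}$.
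Put $p=\sigma\stg{j+1}_t(\tilde\bmu\stg{j},\bx\stg{j+1})$ and $q=\sigma\stg{j+1}_t(\bz\stg{j},\bx\stg{j+1})$.
Adding and subtracting $\bff\stg{j+1}(\tilde\bmu\stg{j},\bx\stg{j+1})$, we obtain from (L1) and (G1)
\[
\|\bz\stg{j+1}-\tilde\bmu\stg{j+1}\|_\infty\le B\ell_j\tilde\sigma\stg{j}+Bp=B\tilde\sigma\stg{j+1}.
\]
By (L2), $|p-q|\le L_\sigma BM\stg{j}\tilde\sigma\stg{j}=(\rho-1)\ell_j\tilde\sigma\stg{j}$. Therefore,
\begin{align*}
\tilde\sigma\stg{j+1}&=p+\ell_j\tilde\sigma\stg{j}\le q+\rho\,\ell_j\tilde\sigma\stg{j}\le\rho r\,s\stg{j+1},\\
s\stg{j+1}&=q+\ell_js\stg{j}\le p+(\rho-1+r)\ell_j\tilde\sigma\stg{j}\le\rho r\,\tilde\sigma\stg{j+1},
\end{align*}
where we used $\rho,r\ge1$ and its consequence $\rho-1+r\le\rho r$.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Let $\bar\bx\in\dX$ consist of the inputs selected in the pass starting at $t\in\{N,2N,\dots\}$. Then
\[
\sup_{\bx\in\dX}S_t(\bx)\le(A/\eta_t)^N\rho^{N(N-1)}\,S_t(\bar\bx).
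\]
\end{lemma}
\begin{proof}
Write $\bar\by\stg{n}=\by\stg{n}_{t+n}$.
The term subtracted in $a\stg{n}_t$ is at least the value of $\LCB_t$ at the continuation that maximizes $\UCB_t$.
Thus $a\stg{n}_t\le2Bb\stg{n}_t$, and since $\eta_t\le1$, we have $\eta_tb\stg{n}_t\le c\stg{n}_t\le Ab\stg{n}_t$.
As $\bar\bx\stg{n}$ maximizes $c\stg{n}_t(\cdot|\bar\by\stg{n-1})$, it follows that
\begin{equation}
\sup_{\bx\stg{n}}b\stg{n}_t(\bx\stg{n}|\bar\by\stg{n-1})\le(A/\eta_t)\,b\stg{n}_t(\bar\bx\stg{n}|\bar\by\stg{n-1}).
\label{eq:b}
\end{equation}
Let $V_n=\sup_{\bx\stg{n:N}}S_t(\bx\stg{n:N}|\bar\by\stg{n-1})$, $V_{N+1}=0$ and $\kappa_n=(A/\eta_t)\rho^{2(N-n)}$.
We use Lemma~\ref{lem:compare} to replace $\tilde\sigma_t$ by $S_t$ on both sides of~\eqref{eq:b}, and then apply~\eqref{eq:split}:
\[
V_n\le\kappa_n\sup_{\bx\stg{n+1:N}}S_t(\bar\bx\stg{n},\bx\stg{n+1:N}|\bar\by\stg{n-1})
=\kappa_n\bigl(w_n\sigma\stg{n}_t(\bar\by\stg{n-1},\bar\bx\stg{n})+V_{n+1}\bigr).
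\]
Since every $\kappa_n\ge1$, iterating gives
\[
V_1\le\kappa_1\cdots\kappa_N\sum_{n=1}^Nw_n\sigma\stg{n}_t(\bar\by\stg{n-1},\bar\bx\stg{n})
=(A/\eta_t)^N\rho^{N(N-1)}S_t(\bar\bx).\qedhere
\]
\end{proof}

The two theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
By Lemma~\ref{lem:compare} with $n=1$, it suffices to show that $S_t(\bx)\le\kappa W\varepsilon_K$, where $\kappa=(A/\eta_t)^N\rho^{N(N-1)}\ge1$.
If $t<N$, apply (G3) with $K=1$ to each term of~\eqref{eq:S}.
Otherwise, for $i\in[K]$, let $\bv\stg{n}_i$ be the point at which stage $n$ is evaluated in the pass starting at $iN\le t$.
(For this definition, the last of these passes is run to completion.)
The true path of $\bx$ does not depend on time, so (G2) gives $S_t(\bx)\le S_{iN}(\bx)$.
By Lemma~\ref{lem:greedy}, $\eta_{iN}\ge\eta_t$ and (G3),
\[
S_t(\bx)\le\frac1K\sum_{i=1}^KS_{iN}(\bx)
\le\kappa\sum_{n=1}^Nw_n\,\frac1K\sum_{i=1}^K\sigma\stg{n}_{iN}(\bv\stg{n}_i)
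\le\kappa W\varepsilon_K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All the CIs contain $F$, so the definition of $\hat\bx_T$ gives $F(\hat\bx_T)\ge\LCB_{T-1}(\bx_*)$.\footnote{We follow the indexing of Appendix~C of \citet{kusakawa}. Their main text shifts the index of $\LCB_t$ by one, so that $\hat\bx_T$ is chosen from the posteriors of times $0,\dots,T-1$, with the range condition on the means then understood at time $0$ too. Time $T-1$ is available under both conventions, and the proof covers both.}
Hence $0\le F(\bx_*)-F(\hat\bx_T)\le2B\tilde\sigma_{T-1}(\bx_*)$.
Apply Theorem~\ref{thm:width} with $t=T-1$.
Then $K=\max\{1,T/N-1\}$ lies between $T/(2N)$ and $T$, and so
\begin{equation}
\bigl(F(\bx_*)-F(\hat\bx_T)\bigr)^2\le\frac{16\beta C^2N}{\log(1+\sigma^{-2})}\,\gamma_T\,\eta_T^{-2N}\,T^{-1}.
\label{eq:final}
\end{equation}
It remains to compare the constants.
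Since $N\ge2$, we have $\rho\le C_0C_1\le C_2$ and $W\le NM_{\rm prod}C_1^N\le C_2$.
Thus $C\le(2B+2)^NC_2^{N^2}\le C_4$.
As $M_{\rm sum}^2\ge2$ and $\eta_T\le1$, the right-hand side of~\eqref{eq:final} is at most the left-hand side of~\eqref{eq:T}, which is less than $\xi^2$.
\end{proof}

\section{Standard Properties of GP Models}
\label{app:gp}
For completeness, we recall the usual proofs of (G1)--(G3).
Fix a stage and omit its index.
For data at $\bv_1,\dots,\bv_p$, put $g_{\bm\alpha}=k(\bv,\cdot)-\sum_i\alpha_ik(\bv_i,\cdot)$.
Minimizing a quadratic shows that
\[
\sigma_t(\bv)^2=\min_{\bm\alpha\in\R^p}\bigl(\|g_{\bm\alpha}\|_k^2+\sigma^2\|\bm\alpha\|_2^2\bigr),
\]
with minimizer $\bm\alpha_*=(\bm G+\sigma^2\bm I)^{-1}\bm k$.
Since $f_m(\bv)-\mu_{m,t}(\bv)=\langle f_m,g_{\bm\alpha_*}\rangle_k$, the Cauchy--Schwarz inequality gives (G1).
Additional data can only lower the minimum, which gives (G2).

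For (G3), let $u_i$ be the posterior variance at $\bv_i$ given only $\bv_1,\dots,\bv_{i-1}$.
The same monotonicity gives $\sigma_{t_i}(\bv_i)^2\le u_i\le1$.
If $\bm G$ is the kernel matrix of $\bv_1,\dots,\bv_K$, successive Schur complements yield
$\det(\bm I+\sigma^{-2}\bm G)=\prod_{i=1}^K(1+\sigma^{-2}u_i)$.
In particular, $\gamma_K$ is nondecreasing in $K$.
By concavity of the logarithm,
\[
\log(1+\sigma^{-2})\sum_{i=1}^Ku_i\le\sum_{i=1}^K\log(1+\sigma^{-2}u_i)\le2\gamma_K ,
\]
and (G3) follows from the Cauchy--Schwarz inequality.

\end{document}
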